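# On the Sampling Theory of Principal Hessian Directions: A Short Proof by Triangularization

Claude

*Autonomous unpublished manuscript*

Principal Hessian directions (pHd's) suggest projections along which a regression surface is curved. Li (1992) obtained a formula for the accuracy of the estimated directions and two tests for their number, using perturbation expansions of the first and second order. This article derives all three results from one elementary lemma, whose proof rests on the Gram–Schmidt process and a dimension count. The response-based and residual-based estimates are treated together. The setting is Li's: a normal input, a model with $K$ linear factors, and a weighted covariance matrix of rank $K$. For the tests, the response need only have finite variance. The accuracy formula, with a factor $1/K$ restored, is proved for the actual expectation when $E(y^2\|x\|^4)$ is also finite. An example shows that this condition cannot simply be dropped.

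KEY WORDS: Dimension reduction; Rank test; Stein's lemma; Trace correlation; Triangular form.

## 1. INTRODUCTION

A method that chooses views of a high-dimensional data set should tell its user how close the chosen view is to the best one, and whether a further direction shows anything but noise. Li (1992) answered both questions for principal Hessian directions under the model

$$y=g(\beta_1'x,\ldots,\beta_K'x,\varepsilon). \tag{1.1}$$

Here $x\in R^p$, the function $g$ is unknown, and $\varepsilon$ is independent of $x$. The span $\mathcal B$ of the $\beta_j$'s is the *effective dimension reduction (edr) space*.

For normal $x$, Stein's lemma reduces the search for pHd's to an eigenvalue problem for a weighted covariance matrix. That step takes only a few lines. The main mathematical work is in Li's Theorems 4.1 and 4.2, which describe the solutions of the sample eigenvalue problem. His proof symmetrizes the problem with an inverse square root of the sample covariance and quotes expansions from Kato (1976). It applies them to the symmetrized matrix and, to second order, to its square. It then transforms the eigenprojection back, and handles the residual-based estimate by a further expansion.

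This article takes a shorter route. We leave the matrix unsymmetrized and orthonormalize its eigenvectors, which makes it triangular. A triangular matrix that is nearly symmetric is nearly diagonal. From this we get one formula for the block carrying the small eigenvalues. Its trace gives the first test, the trace of its square gives the second, and multiplication by a fixed matrix gives the error of the estimated space. No result from perturbation theory is quoted. The remainder bounds are deterministic, so they also justify taking expectations, a step that Li's proof leaves formal.

Section 2 recalls the estimates. Section 3 states the matrix lemma and an expansion of the sample moments. Section 4 states the two theorems, with Li's numbering, and Section 5 examines their hypotheses through examples. Section 6 concludes. The proofs for Sections 2 and 3 are in Appendix A, and those of the theorems are in Appendix B.

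*Remark 1.1.* The chi-squared test has been revisited several times. Eaton and Tyler (1991, 1994) developed limit theorems for eigenvalues and singular values, starting from an inequality of Wielandt. Cook (1998) used that theory to obtain a weighted chi-squared limit for pHd under weaker model assumptions; see also Bura and Yang (2011).

The closest simplification known to us is Proposition 6 of Portier and Delyon (2014; arXiv numbering). It treats the sum of the squared small singular values of an asymptotically normal matrix through null-space projections, without the Eaton–Tyler theorem. We share its idea of compressing the estimate to the null space. That proposition does not give the signed sum of eigenvalues or the accuracy formula. Its use for pHd also requires first proving asymptotic normality of the whole symmetrized matrix, which we do not need. Prendergast and Smith (2007) computed influence functions for pHd that correspond to the first-order term in (B.3).

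*Remark 1.2.* The ingredients of our proof are classical. Comparing the triangular form of a nearly symmetric matrix with its transpose is the device of Kahan (1975). Bounding the angle between subspaces from an invariance equation goes back to Davis and Kahan (1970). The leading terms in Lemma 3.1 are the usual ones of first-order perturbation theory, and the final variance calculations are essentially Li's. Our contribution is the short common derivation, together with the treatment of the moment conditions.

## 2. PRINCIPAL HESSIAN DIRECTIONS AND THEIR ESTIMATES

Throughout, $x$ is normal with mean $\mu_x$ and nonsingular covariance $\Sigma_x$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices.

### 2.1 The Population Directions

Let $f(x)=E(y\mid x)$ and $\bar H_x=E\nabla^2f(x)$. The pHd's are the eigenvectors of $\bar H_x\Sigma_x$. Let $w$ denote either $y-Ey$ or the residual $r$ from the population least squares regression of $y$ on $(1,x)$, and put

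$$\Sigma_{wxx}=E\,w(x-\mu_x)(x-\mu_x)'.$$

The third central moments of $x$ vanish, so both choices of $w$ give the same matrix, $\Sigma_{yxx}$. For completeness we include the identity behind Li's Theorems 3.1 and 3.2. Its proof is the usual integration by parts (Stein 1981).

*Lemma 2.1.* Suppose that $E|y|(1+\|x\|^2)<\infty$ and that $f$ has second derivatives, in the weak sense, with $E\|\nabla^2f(x)\|<\infty$. Then $\bar H_x=\Sigma_x^{-1}\Sigma_{wxx}\Sigma_x^{-1}$. Hence the pHd's are the solutions of

$$\Sigma_{wxx}b_j=\lambda_j\Sigma_xb_j,\qquad |\lambda_1|\ge\cdots\ge|\lambda_p|. \tag{2.1}$$

We normalize the $b_j$'s to be orthonormal with respect to $\Sigma_x$. From here on we use only (2.1), and $f$ need not be smooth.

### 2.2 The Estimates

Write $E_n$ for the average over an iid sample of size $n>p$, and let $\bar x=E_nx$. Let $\hat w$ be $y-E_ny$ or the sample least squares residual, according to the choice of $w$. Define

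$$S=E_n(x-\bar x)(x-\bar x)',\qquad M=E_n\hat w(x-\bar x)(x-\bar x)',\qquad T=S^{-1}M.$$

Almost surely $S$ is positive definite. Since $M$ is symmetric, $T$ then has a basis of real eigenvectors:

$$T\hat b_j=\hat\lambda_j\hat b_j,\qquad |\hat\lambda_1|\ge\cdots\ge|\hat\lambda_p|.$$

Ties may be broken by any measurable rule.

The estimated edr space $\hat{\mathcal B}$ is spanned by $\hat b_1,\ldots,\hat b_K$. Its accuracy $R^2(\hat{\mathcal B})$ is the average of the squared canonical correlations between $(\hat b_j'x)_{j\le K}$ and $(\beta_j'x)_{j\le K}$, for a new observation $x$ with the $\hat b_j$'s held fixed.

## 3. TWO EXPANSIONS

### 3.1 The Matrix Lemma

*Lemma 3.1.* Let $H$ be a real symmetric $p\times p$ matrix of rank $k<p$, with Moore–Penrose inverse $H^+$. Let $P=HH^+$ be the orthogonal projection onto its range, and let $Q=I-P$.

Let $T=H+\Delta$ have a basis of real eigenvectors $\hat b_j$, with eigenvalues ordered by $|\hat\lambda_1|\ge\cdots\ge|\hat\lambda_p|$. Let $\hat Q$ be the orthogonal projection onto the orthogonal complement of $\hat b_1,\ldots,\hat b_k$, and put $N=\hat QT$. Then

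$$\operatorname{tr}N^m=\sum_{j>k}\hat\lambda_j^m,\qquad m=1,2,\ldots, \tag{3.1}$$

$$N=Q\Delta Q+O(\|\Delta\|^2), \tag{3.2}$$

$$\hat QP=-Q\Delta H^++O(\|\Delta\|^2). \tag{3.3}$$

The implied constants depend only on $H$.

The matrix $\Delta$ need not be symmetric. The nonzero eigenvalues of $H$ may be repeated and may have either sign.

### 3.2 The Sample Moments

An invertible affine change of $x$, or a shift of $y$, alters neither the eigenvalues nor $R^2(\hat{\mathcal B})$. In the proofs we may therefore take

$$x\sim N(0,I),\qquad Ey=0. \tag{3.4}$$

Put $H=Ewxx'$ and $c=Ewx$. For the residual-based estimate, $c=0$. Let $X$ be the vector listing the monomials in $x$ of degree at most 3 and the products of $w$ with the monomials of degree at most 2. Set

$$\delta=\|E_nX-EX\|.$$

Bounds written $O(\delta)$, $O(\delta^2)$, and so on have nonrandom constants that do not depend on $n$.

*Lemma 3.2.* Assume (3.4) and $Ey^2<\infty$, and define

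$$\psi=w(xx'-I)-xc'-cx'-xx'H.$$

Then $E\psi=0$, $E_n\psi=O(\delta)$, and $\delta=o_p(n^{-1/4})$. There is a constant $\delta_0>0$ such that, for either estimate,

$$T-H=E_n\psi+O(\delta^2)\qquad\text{whenever }\delta\le\delta_0. \tag{3.5}$$

## 4. SAMPLING PROPERTIES

Both theorems cover $w=y-Ey$ and $w=r$. We take $K<p$, since for $K=p$ the estimated space is exact and there is nothing to test.

*Theorem 4.1.* Assume (1.1) with $K\ge1$. Suppose that $x$ is normal, $Ey^2<\infty$, and $\Sigma_{yxx}$ has rank $K$. Put

$$\kappa=\frac{p-K}{K}\sum_{j=1}^K\left(\lambda_j^{-2}\operatorname{var}\big(w\,b_j'(x-\mu_x)\big)-1\right).$$

(a) If $\kappa$ is finite, then $1-R^2(\hat{\mathcal B})=L_n+o_p(n^{-1})$, where $L_n\ge0$ and $EL_n=\kappa/n$. Moreover, $n(1-R^2(\hat{\mathcal B}))$ converges in distribution to a variable with mean $\kappa$.

(b) If $E(y^2\|x\|^4)<\infty$, then $\kappa$ is finite and

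$$E\,R^2(\hat{\mathcal B})=1-\kappa/n+o(n^{-1}). \tag{4.1}$$

*Theorem 4.2.* Assume (1.1). Suppose that $x$ is normal, $Ey^2<\infty$, and $\Sigma_{yxx}$ has rank $K$. Put $\sigma^2=\operatorname{var}w$. Then, in distribution,

$$n^{1/2}\sum_{j=K+1}^p\hat\lambda_j\ \to\ N\big(0,\,2(p-K)\sigma^2\big), \tag{4.2}$$

$$n\sum_{j=K+1}^p\hat\lambda_j^2\ \to\ 2\sigma^2\chi^2_{(p-K)(p-K+1)/2}. \tag{4.3}$$

*Remark 4.1.* Li's displays (4.1) and (4.2) omit the expectation sign and the factor $1/K$, both of which appear in his Appendix B.3. The factor is necessary. For $y=x_1^2+x_2^2$ with $x\sim N(0,I)$, we have $\lambda_1=\lambda_2=2$ and $\operatorname{var}(wx_j)=12$ for $j=1,2$. Thus $\kappa=2(p-2)$, whereas the printed coefficient is $4(p-2)$.

*Remark 4.2.* Li's statements refer to the form of $E(y\mid x)$ under (1.1), and his proofs use (1.1) itself. His Theorem 4.2 also mentions a rank $k\le K$, although the conditions it inherits from Theorem 4.1 force $k=K$. Example 5.1 shows that the theorem fails if we assume only the form of the mean, or if we allow $k<K$.

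*Remark 4.3.* The condition in (b) says that the terms averaged in the moment estimate of $\Sigma_{yxx}$ have finite variance. Li uses it tacitly in taking that estimate to be root $n$ consistent. It is not needed for (a) or for Theorem 4.2. Example 5.2 shows that (4.1) can fail without it.

## 5. EXAMPLES

These examples concern the scope of the theorems and are not used in their proofs. In both, $x=(u,v)'\sim N(0,I_2)$.

*Example 5.1.* Let $y=u^2-1+v\varepsilon$, with $\varepsilon$ standard normal. Then $c=0$, $r=y$, $\operatorname{var}y=3$, and $H=\operatorname{diag}(2,0)$. The mean depends on one factor and the rank is 1, but (1.1) requires $K=2$.

Lemmas 3.1 and 3.2 do not use (1.1). They give $\hat\lambda_2=E_n\,y(v^2-1)+o_p(n^{-1/2})$. The limiting variance of $n^{1/2}\hat\lambda_2$ is therefore

$$E(u^2-1)^2\,E(v^2-1)^2+Ev^2(v^2-1)^2=4+10=14.$$

Formula (4.2), with the rank in place of $K$, would give 6. This is the kind of departure covered by Cook's (1998) weighted limit.

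*Example 5.2.* For $m\ge2$, let $n_m=2^{m^4}$, and choose an interval $A_m\subset[m^2,m^2+1]$ of standard normal probability $m/n_m^2$. Let $y=h(u)$, where $h(u)=-n_m/(u^2-1)$ on $A_m$. Off these intervals take $h$ bounded and such that $Ey=0$ and $Ey(u^2-1)=1$.

Then (1.1) holds with $K=1$, and $H=\operatorname{diag}(1,0)$. Because $\sum m\cdot m^{-4}<\infty$, we have $Ey^2(1+u^2)<\infty$, so $\kappa$ is finite.

Consider the $y$-based estimate with $n=n_m$. Condition on the event that exactly one observation, $x_*=(u_*,v_*)'$, has its first coordinate in $A_m$. This event has probability $(1+o(1))m/n$. The other observations are within total variation distance $m/n$ of an unconditioned sample, so their moments have errors $o_p(n^{-1/4})$.

The exceptional observation adds $O_p(m^4/n)$ to $\bar x$ and $E_nxx'$, and $O_p(1)$ to $E_ny$ and $E_nyx$. The exact identity (A.2) below now gives

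$$T=H-\frac{x_*x_*'-I}{u_*^2-1}+o_p(n^{-1/4}),\qquad\text{so}\qquad m^2T=-v_*\begin{pmatrix}0&1\\1&0\end{pmatrix}+o_p(1).$$

Here $v_*$ is standard normal. The eigenvectors of the last matrix are $(1,\pm1)'$, so $R^2(\hat{\mathcal B})\to1/2$ in conditional probability. Consequently $n(1-ER^2(\hat{\mathcal B}))\ge m(1/2+o(1))\to\infty$ along $n=n_m$.

## 6. CONCLUSIONS

For a normal input under (1.1), with $\Sigma_{yxx}$ of rank $K$, the sampling theory of pHd reduces to two blocks of the error matrix $T-H$. The block within the null space of $H$ determines the tests, and the block linking the null space to the edr space determines the accuracy. One triangularization identifies both. Lemma 3.1 does not involve the distribution of the data, so it applies to other estimates defined by the eigenvalue decomposition of one symmetric matrix with respect to a positive definite one.

## APPENDIX A: PROOFS FOR SECTIONS 2 AND 3

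### A.1 Proof of Lemma 2.1

By the chain rule we may assume (3.4). The standard normal density $\phi$ satisfies $\nabla^2\phi=(xx'-I)\phi$. Take a smooth, compactly supported function $\chi$ equal to 1 near the origin. The definition of weak derivatives gives

$$\int(\nabla^2f)(x)\,\phi(x)\chi(x/t)\,dx=\int f(x)\,\nabla^2[\phi(x)\chi(x/t)]\,dx.$$

For $t\ge1$, the integrands are dominated by constant multiples of $\|\nabla^2f\|\phi$ and $|f|(1+\|x\|^2)\phi$. Letting $t\to\infty$ yields $\bar H_x=Ef(x)(xx'-I)=Eyxx'$.

### A.2 Proof of Lemma 3.1

Write $\eta=\|\Delta\|$ and $D=\operatorname{diag}(\hat\lambda_1,\ldots,\hat\lambda_p)$. Applying the Gram–Schmidt process to $\hat b_1,\ldots,\hat b_p$ gives an orthogonal matrix $U$ such that $U'TU$ is upper triangular with diagonal $D$. Replacing its first $k$ rows by zeros gives $U'NU$. This proves (3.1). The first $k$ columns of $U'NU$ also vanish, so $N=N\hat Q$.

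The triangular matrix $U'TU$ differs from its transpose by $U'(\Delta-\Delta')U$. Its off-diagonal entries are therefore $O(\eta)$, and

$$T=UDU'+O(\eta).$$

Since $H$ has rank $k$, the span of the first $k+1$ columns of $U$ contains a unit vector $a$ with $Ha=0$. Then

$$|\hat\lambda_{k+1}|\le\|UDU'a\|=\|\Delta a\|+O(\eta)=O(\eta).$$

Hence $N=\hat QUDU'+O(\eta)=O(\eta)$.

Now $\hat QH=N-\hat Q\Delta$, so

$$\hat QP=(N-\hat Q\Delta)H^+=O(\eta). \tag{A.1}$$

The projections $\hat Q$ and $Q$ have equal traces, so $\|\hat Q-Q\|^2=2\operatorname{tr}\hat QP=2\|\hat QP\|^2$. Thus $\hat Q=Q+O(\eta)$. Using $HQ=0$, we get

$$N=N\hat Q=NQ+O(\eta^2)=\hat Q\Delta Q+O(\eta^2)=Q\Delta Q+O(\eta^2).$$

This is (3.2). Substituting it in (A.1) and using $QH^+=0$ gives (3.3).

### A.3 Proof of Lemma 3.2

We have $E\psi=H-H=0$. Since $\psi$ is linear in $X$, it follows that $E_n\psi=O(\delta)$.

For either estimate, $E_n\hat w=0$. With $\hat c=E_n\hat wx$, this gives the exact identity

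$$M=E_n\hat w(xx'-I)-\bar x\hat c'-\hat c\bar x'. \tag{A.2}$$

For small $\delta$, we can write $\hat w=w-a-d'x$ with $a$ and $d$ of order $O(\delta)$. For the $y$-based estimate, $a=E_nw$ and $d=0$. For the residual-based estimate, $(a,d)$ solves the normal equations for regressing $w$ on $(1,x)$. Their matrix is $I+O(\delta)$, and their right side is $O(\delta)$ because $Ew=0$ and $Ewx=0$.

It follows that $\hat c=c+O(\delta)$. Also, $xx'-I$ and its products with the coordinates of $x$ have mean 0, so $E_n(a+d'x)(xx'-I)=O(\delta^2)$. Therefore

$$M=E_n[w(xx'-I)-xc'-cx']+O(\delta^2).$$

Since $S=E_nxx'+O(\delta^2)$ and $S^{-1}=I+O(\delta)$, we obtain

$$T-H=S^{-1}(M-SH)=E_n\psi+O(\delta^2).$$

It remains to bound $\delta$. The strong law of Marcinkiewicz and Zygmund (1937) states that a mean of iid variables with a finite absolute moment of order $s\in(1,2)$ differs from its expectation by $o(n^{1/s-1})$ almost surely. By Hölder's inequality, $Ew^2<\infty$ implies $E\|X\|^{4/3}<\infty$. Taking $s=4/3$ gives $\delta=o_p(n^{-1/4})$. (When $E(y^2\|x\|^4)<\infty$, Chebyshev's inequality suffices.)

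## APPENDIX B: PROOFS OF THEOREMS 4.1 AND 4.2

### B.1 The Two Blocks

Assume (3.4). Let $P$ be the orthogonal projection onto $\mathcal B$, and put $Q=I-P$, $u=Px$, and $v=Qx$. By (1.1) and normality, $v$ is independent of $(y,u)$. Hence $QEyx=0$, so $r$ is a function of $(y,u)$. For either choice of $w$, then, $v$ is independent of $(w,u)$, and

$$Qc=0,\qquad QH=Ewvu'+Ewvv'=0.$$

Because $H$ has rank $K$, its range is exactly $\mathcal B$. Thus $P$ and $Q$ are the projections of Lemma 3.1, with $k=K$.

Put $\xi=wu-c-Hu$. From $Q\psi=w(vx'-Q)-vc'-vu'H$ we read off

$$Q\psi Q=w(vv'-Q),\qquad \zeta:=Q\psi H^+=v\,\xi'H^+. \tag{B.1}$$

For $\delta\le\delta_0$, Lemmas 3.1 and 3.2 now give

$$N=E_n\,w(vv'-Q)+O(\delta^2), \tag{B.2}$$

$$\hat QP=-E_n\zeta+O(\delta^2). \tag{B.3}$$

Both remainders are $o_p(n^{-1/2})$, and the probability that $\delta\le\delta_0$ tends to 1.

### B.2 Proof of Theorem 4.2

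Let $q=p-K$, and write $v$ in an orthonormal basis of the range of $Q$. Since $w$ is independent of $v$, the variables $w(v_i^2-1)$ and $wv_iv_j$, $i<j$, are centered and uncorrelated, with variances $2\sigma^2$ and $\sigma^2$.

By (B.2) and the central limit theorem, $n^{1/2}N$ converges in distribution to a matrix whose only nonzero block is $\sigma G$. Here $G$ is a symmetric $q\times q$ matrix with independent entries $G_{ii}\sim N(0,2)$ and $G_{ij}\sim N(0,1)$, $i<j$. By (3.1), the two statistics converge to

$$\sigma\operatorname{tr}G\sim N(0,2q\sigma^2)$$

and

$$\sigma^2\operatorname{tr}G^2=2\sigma^2\Big(\sum_iG_{ii}^2/2+\sum_{i<j}G_{ij}^2\Big)\sim2\sigma^2\chi^2_{q(q+1)/2}.$$

### B.3 Proof of Theorem 4.1

Under (3.4), the canonical correlations are the cosines of the principal angles between $\hat{\mathcal B}$ and $\mathcal B$. Hence

$$K\big(1-R^2(\hat{\mathcal B})\big)=K-\operatorname{tr}(I-\hat Q)P=\|\hat QP\|^2.$$

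Set $L_n=K^{-1}\|E_n\zeta\|^2$. For $j\le K$, put $u_j=b_j'x$. Then $b_j'\xi=wu_j-Ewu_j-\lambda_ju_j$ and $\operatorname{cov}(wu_j,u_j)=\lambda_j$, so

$$E(b_j'\xi)^2=\operatorname{var}(wu_j)-\lambda_j^2.$$

Since $v$ is independent of $\xi$ and $H^+=\sum_{j\le K}\lambda_j^{-1}b_jb_j'$, (B.1) gives

$$E\|\zeta\|^2=E\|v\|^2\,E\|H^+\xi\|^2=(p-K)\sum_{j\le K}\lambda_j^{-2}E(b_j'\xi)^2=K\kappa.$$

Also $E\zeta=0$, so $EL_n=\kappa/n$. If $\kappa$ is finite, then $n^{1/2}E_n\zeta$ has a normal limit with expected squared norm $K\kappa$. Together with (B.3), this proves (a).

For (b), the vector $X$ has finite variance, and hence so does $\zeta$. Recall that $E_n\zeta=O(\delta)$ for all $\delta$. If $\delta\le\delta_0$, then (B.3) gives $1-R^2-L_n=O(\delta^3)$. If $\delta>\delta_0$, then both $1-R^2\le1$ and $L_n$ are $O(\delta^2)$. So for some constant $C$,

$$n\,|1-R^2(\hat{\mathcal B})-L_n|\le C\,W_n\min(\delta,1),\qquad W_n=n\delta^2.$$

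By the central limit theorem, $W_n$ converges in distribution to a variable $W$, and $EW_n=EW=\operatorname{tr}\operatorname{cov}X$. For every $t>0$,

$$E\,W_n\min(\delta,1)\le t\,E\min(\delta,1)+EW_n-E\min(W_n,t).$$

As $n\to\infty$, the right side tends to $EW-E\min(W,t)$, which tends to 0 as $t\to\infty$. Thus $E|1-R^2(\hat{\mathcal B})-L_n|=o(n^{-1})$, and (4.1) follows.
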